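# Deciding the direction of weak selection in multiplayer games on regular graphs is #P-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak selection is the standard way to make evolutionary games on graphs solvable. For two-player games it gives exact conditions in polynomial time, and pair approximation suggests that the same might hold for every multiplayer game on a regular graph. Here we show that it does not, unless every problem in #P can be solved in polynomial time. Under pairwise comparison, with the payoffs as input, deciding exactly which of two strategies is favored as a single mutant is #P-hard, even for threshold public goods games on bipartite regular graphs. The difficulty is governed by the polynomial degree $d$ of the gain from switching strategy. Time $N^{O(d+1)}$ suffices in a population of size $N$, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(d/\log d)$. When the initial frequency and a cost are inputs, hardness on regular graphs holds for every efficiently computable sequence of games whose gain has the largest possible degree. As an example, the exact critical fine at a given initial frequency is computable in polynomial time for peer punishment but is #P-hard for pool punishment. The hard instances are dense graphs, and the hardness concerns exact comparisons rather than estimates of fixed accuracy.

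---

Fixation probabilities of games on graphs are computationally hard at general selection strength [1]. Weak selection has been the way around this obstacle. It gave the rule $b/c>k$ on regular graphs [2] and then an exact polynomial-time solution for two-player games on any graph [3], whose running time continues to improve [4]. Linear public goods games have been solved in the same generality [5].

General multiplayer games have nonlinear payoffs. Wang, Perc and Szolnoki [6] used pair approximation to derive a replicator equation for any such game on a triangle-free regular graph. Their equation requires a number of quantities polynomial in the number of strategies, and it gives explicit thresholds for peer and pool punishment. They also asked for a theory that dispenses with their structural assumption. This raises the question of whether an exact theory can be both as general and as efficient.

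Exact formulas do exist. McAvoy and Allen [7] reduced any process of polynomial degree $D$ to a linear system of size $O(N^{D+1})$, and related formulas cover higher-order networks and nonlinear interactions [8, 9]. For thresholds and pool punishment, however, $D$ grows with the group size, and these systems become exponentially large. Likewise, the outcome of a two-strategy game is determined by a short list of structure coefficients [10], which beyond very symmetric graphs have mostly been approximated or simulated [11]. A recent review names computational cost as a main limitation of the theory [12]. To our knowledge, no lower bound has shown this cost to be unavoidable. The reductions of [1] do not address the first-order term.

In this work, we prove such lower bounds in the finite-population version of the model of [6]. The graph affects the first-order term only through the gain from switching. Bounded degree of this gain makes the problem tractable, and large degree makes it as hard as counting the solutions of an arbitrary constraint problem. The absence of triangles does not remove the hardness.

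## Results

### Model overview

The population occupies a finite, connected, simple $k$-regular graph $G$ with $N$ vertices. Each vertex $z$ organizes a game in the group $\Gamma(z)$ consisting of itself and its neighbors. A member who has $j$ co-players of strategy 1 receives $a_j$ when playing strategy 1 and $b_j$ when playing strategy 2. The payoff $\pi_v$ of individual $v$ is the sum over its $k+1$ groups.

Strategies spread by pairwise comparison. A uniformly chosen individual $v$ selects a uniformly chosen neighbor $y$ and copies it with probability $1/(1+\exp[-\delta(\pi_y-\pi_v)])$. There is no mutation, so lower bounds for two strategies also apply to every multi-strategy game that contains them.

Let $\rho_1$ and $\rho_2$ be the fixation probabilities of a single, uniformly placed mutant of each strategy. Let $\rho(x)$ be the fixation probability of strategy 1 when each individual initially uses it independently with probability $x$. A prime denotes the derivative at $\delta=0$. The usual criteria for success under weak selection are $\rho_1'>\rho_2'$ and $\rho_1'>0$. The criterion $\rho'(x)>0$ asks whether selection favors strategy 1 from frequency $x$.

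The *gain from switching* [13] is $g_j=a_j-b_j$. Its *degree* is the least degree of a polynomial that agrees with it on $\{0,\dots,k\}$. It has *full degree* if this degree is $k$, that is, if

$$\Delta^k g_0=\sum_{j=0}^k(-1)^{k-j}\binom kj g_j\neq0 .$$

Thus all games outside one hyperplane have full degree.

Numerical inputs are rational and written in binary. Hardness refers to polynomial-time Turing reductions.

### Games of bounded degree

Run the neutral process until fixation. Let $D_j$ be the expected number of times, summed over all groups, that the number of 1-players in a group decreases from $j+1$ to $j$. We write $D_j^{(1)}$, $D_j^{(2)}$ and $D_j(x)$ for the three initial conditions above, and put $\sigma_j=D_j^{(1)}+D_j^{(2)}$.

**Theorem 1.** *For every two-strategy game on a connected regular graph,*

$$N(\rho_1'-\rho_2')=\sum_{j=0}^k\sigma_j(a_j-b_{k-j})=\sum_{j=0}^k\sigma_jg_j+(k+1)(b_0-b_k),\tag{1}$$

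$$N\rho'(x)=\sum_{j=0}^kD_j(x)g_j-N\sum_{j=0}^kb_j\big[x-\mathbb P(\mathrm{Bin}(k+1,x)>j)\big].\tag{2}$$

*Moreover,*

$$\sum_j\sigma_j=(k+1)(N-1),\qquad \sum_jD_j(x)=\tfrac12(k+1)N(N-1)x(1-x).\tag{3}$$

*If the gain has degree $d$, then $\rho_1'$, $\rho_2'$ and $\rho'(x)$ can be computed exactly in time $N^{O(d+1)}$ times a polynomial in the input length.*

Eq. (1) identifies the $\sigma_j$ as the structure coefficients. The algorithm is essentially that of [7]. The additional point is that only the degree of the gain matters. In particular, if the gain is constant, the first-order terms depend on the graph only through $N$ and $k$, however nonlinear the payoffs are. Results of this kind are known for linear games (see, for example, [14]), and the nonlinear case is raised in the Supplementary Information of [6].

### Hardness of the structure coefficients

In a threshold public goods game with quorum $\vartheta\in\{1,\dots,k+1\}$ and cost $\gamma$, the payoffs are $a_j=\mathbf 1_{j+1\ge\vartheta}-\gamma$ and $b_j=\mathbf 1_{j\ge\vartheta}$.

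**Theorem 2.** *Let the input be a connected bipartite regular graph and a two-strategy game.*

*(a) Deciding whether $\rho_1'>\rho_2'$ is #P-hard, and so is deciding whether $\rho_1'>0$. Both statements hold already for threshold public goods games, with $\vartheta$ and a rational $\gamma$ as inputs.*

*(b) Unless the Exponential Time Hypothesis fails, no algorithm decides whether $\rho_1'>\rho_2'$ in time $f(d)\,|\mathrm{input}|^{o(d/\log d)}$, where $d$ is the degree of the gain and $f$ is any function.*

Bipartite graphs have no triangles, so these instances meet the structural assumption of [6]. Part (b) shows that the exponent of the McAvoy–Allen method is optimal up to a logarithmic factor.

### Games of full degree

In Theorem 2 the game is part of the input. If the initial frequency is an input, hardness holds for each full-degree game separately.

**Theorem 3.** *Fix one game for each $k$, with rational payoffs computable in time polynomial in $k$. Suppose that the gain has full degree for all large $k$. Then the following problem is #P-hard: given a connected regular graph, a rational $x\in(0,1)$ and a rational cost $\gamma$ deducted from every $a_j$, decide whether $\rho'(x)>0$.*

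This covers the volunteer's dilemma and every other efficiently computable choice of quorum, since $\Delta^kg_0=\pm\binom{k}{\vartheta-1}$. It also covers public goods with synergy or discounting. There the gain is a constant plus a nonzero multiple of $w^j$ with $w\ne1$, so $\Delta^kg_0$ is a nonzero multiple of $(w-1)^k$.

To *pin* a co-player is to fix its strategy, which produces a game with one player fewer.

**Corollary 4.** *Consider a class of two-strategy games that is closed under pinning and under deducting a rational cost from strategy 1. Given a game in the class, a connected regular graph and $x$, the problem of deciding whether $\rho'(x)>0$ is:*

- *solvable in polynomial time if the degrees of the gains are bounded;*
- *#P-hard if they are unbounded, provided that a member of degree at least $k$ can be generated in time polynomial in $k$.*

### Peer and pool punishment

Let strategy 1 be a contributing punisher and strategy 2 a defector. As in [6], let $c$ be the contribution, $r$ the synergy factor, $\alpha$ the punishment cost and $\beta$ the fine. The gains are

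$$g_j^{\rm peer}=\frac{rc}{k+1}-c-\alpha(k-j)+\beta j,\qquad g_j^{\rm pool}=\frac{rc}{k+1}-c-\alpha+\beta\,\mathbf 1_{j\ge1}.$$

The first has degree one and the second has full degree.

**Corollary 5.** *Fix positive rationals $r,c,\alpha$. Given a connected regular graph, a frequency $x$ and a fine $\beta>0$, deciding whether $\rho'(x)>0$ takes polynomial time for peer punishment and is #P-hard for pool punishment.*

Pair approximation gives thresholds of almost the same form for these two mechanisms. Their exact counterparts lie on opposite sides of the complexity boundary.

## Discussion

Weak selection replaces the selected process by the neutral ancestry of a sample. For a gain of degree $d$, that sample has $d+2$ lineages. Our results show that, under standard complexity assumptions, no method avoids paying for almost all of them in the exponent. There is no conflict with the operation count in [6], which concerns an approximate equation. What is ruled out, unless #P is tractable, is an exact version that remains efficient for every game and every regular graph.

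The hardness concerns high precision. Each $\sigma_j$ is at least 1, because a mutant of strategy 2 fixes with probability $1/N$ and then all $N$ groups cross every level. The crossing count in one run is at most $k+1$ times the duration of a simple random walk on $\{0,\dots,N\}$, so its variance is polynomial in $N$. Simulation therefore estimates each $\sigma_j$ to any fixed relative accuracy in polynomial time.

Our hard graphs have degree comparable to $N$, and those used for Theorem 3 contain triangles. We have not proved hardness of pool punishment for a single mutant, and we have not treated death-birth updating.

## Methods

### Crossings of group composition

We prove Theorem 1 here. Let $\eta_v$ indicate that $v$ plays strategy 1. Fixation probabilities are unchanged if $v$ copies each neighbor $y$ in continuous time at rate

$$\frac{2}{1+\exp[-\delta(\pi_y-\pi_v)]}=1+\frac\delta2(\pi_y-\pi_v)+O(\delta^2).$$

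At $\delta=0$, the number $|\eta|$ of 1-players moves as a simple symmetric random walk at its jump times, and the fixation probability is $|\eta|/N$. Let $\mathcal L$ be the neutral generator. Differentiating the backward equation gives

$$-N\mathcal L\rho'=\frac12\sum_v\sum_{y\sim v}(\pi_y-\pi_v)(\eta_y-\eta_v)=\sum_v\sum_{y\sim v}\pi_v\big[\eta_v(1-\eta_y)-(1-\eta_v)\eta_y\big].$$

The two products in brackets are the neutral rates at which $v$ leaves and adopts strategy 1 by copying $y$. Split $\pi_v$ over groups and integrate along the neutral process. This gives

$$N\rho'=\sum_j(a_jD_j-b_jI_j)=\sum_jg_jD_j-\sum_jb_j(I_j-D_j),\tag{4}$$

where $I_j$ is the expected number of increases from $j$ to $j+1$.

Increases and decreases across a level alternate. Hence $I_j-D_j$ equals $\mathbb E|\eta|$ minus the expected initial number of groups with more than $j$ 1-players. This proves Eq. (2), and it gives

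$$I_j^{(1)}-D_j^{(1)}=1-(k+1)\mathbf 1_{j=0},\qquad I_j^{(2)}-D_j^{(2)}=(k+1)\mathbf 1_{j=k}-1.\tag{5}$$

Exchanging the two strategies shows that $I_j^{(1)}=D_{k-j}^{(2)}$ and $I_j^{(2)}=D_{k-j}^{(1)}$. Adding Eq. (4) over the two single-mutant starts now gives Eq. (1).

A walk started at $i$ makes on average $i(N-i)/2$ downward steps, and each step affects $k+1$ groups. This proves Eq. (3).

### The decomposition to lineages

Let $\xi_t$ be coalescing random walks started from a vertex set $W$, with each lineage crossing each incident edge at rate 1. By voter-model duality [15], all of $W$ plays strategy 1 at time $t$ with probability $\mathbb E\,\mu(|\xi_t|)$. Here $\mu(i)$ is the probability that $i$ specified individuals initially all play strategy 1. Put

$$\theta(W)=\mathbb E\int_0^\infty\big[\mu(1)-\mu(|\xi_t|)\big]\,dt .$$

The number $\binom jd$ counts the sets $U$ of $d$ co-players who all play strategy 1. Therefore

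$$\sum_j\binom jdD_j=\sum_z\ \sum_{v\in\Gamma(z)}\ \sum_{\substack{U\subseteq\Gamma(z)\setminus\{v\}\\|U|=d}}\ \sum_{\substack{y\sim v\\y\notin U}}\big[\theta(U\cup\{v,y\})-\theta(U\cup\{v\})\big].\tag{6}$$

The values of $\theta$ in Eq. (6) solve a nonsingular linear system indexed by sets of at most $d+2$ vertices. Newton's formula $g_j=\sum_i\binom ji\Delta^ig_0$ completes the proof of Theorem 1. ∎

For the two single-mutant starts, the integrands add up to $|\xi_t|\mathbf 1_{|\xi_t|\ge2}/N$. Thus Eq. (6) also holds with $\sigma_j$ in place of $D_j$ and $\ell/N$ in place of $\theta$, where

$$\ell(W)=\mathbb E\int_0^\infty|\xi_t|\,\mathbf 1_{|\xi_t|\ge2}\,dt$$

is the expected length of the genealogy.

### Outline of the reductions

We delete many copies of a small graph $H$ from a complete or complete bipartite graph. Eq. (6) then has a convergent expansion in the inverse population size, whose coefficients can be recovered by extrapolation. Each coefficient is a linear combination of homomorphism counts into $H$. The main step is to show that a pattern encoding an arbitrary constraint problem occurs in this combination with nonzero weight.

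The use of homomorphism counts as a basis for hardness follows Curticapean, Dell and Marx [16]. Isolating one pattern with the parity graphs of Cai, Fürer and Immerman [17] is an idea of Curticapean [18]. Our pattern has a vertex of unbounded degree and our graphs must be regular, so we prove the version that we need.

# Supplementary Information

## Supplementary Note 1: Construction of the pattern

### 1.1 Constraint problems

A binary constraint problem $X$ has variables over a domain of size $p$. Each constraint lists the allowed pairs of values for two variables. Write $\#X$ for the number of solutions. We use two known results.

- Computing $\#X$ is #P-hard, already for $p=2$ [19].
- Under the Exponential Time Hypothesis, satisfiability of instances with $E$ constraints cannot be decided in time $f(E)\,p^{o(E/\log E)}$ for any function $f$. This is Marx's bound for partitioned subgraph isomorphism [20].

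We may assume that the constraint graph is connected, has maximum degree at most 3, and has an even number of variables, at least 18. To arrange this, first join components by constraints that allow every pair. Then replace each variable by a path of copies linked by equality constraints, with one copy for each occurrence. Finally, lengthen one path. This preserves $\#X$, and the size grows at most linearly.

### 1.2 The pattern

Build a graph $S$ from the constraint graph as follows.

1. Subdivide each edge by a *constraint* vertex.
2. To each variable with $i$ constraints, attach $i+1$ new vertices, called *feeders*.
3. Join one new vertex, the *apex*, to every feeder.

Let $m$ be the number of feeders and $s$ the number of edges of $S$. Then $m$ is even and $m>7$. The graph $S$ is bipartite, has minimum degree 2, and stays connected when the apex is removed. Every vertex other than the apex has degree at most 7. Every variable has odd degree, so $S$ has at least 18 vertices of odd degree.

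A multigraph $F$ *covers* $S$ if some map $V(F)\to V(S)$ sends each edge of $F$ to an edge or a single vertex of $S$, and hits every edge of $S$.

### 1.3 The weight of the pattern in a polynomial

Let $H$ be a symmetric matrix with zero diagonal, indexed by *labels* $1,\dots,n$. For a loopless multigraph $F$ without isolated vertices, put

$$\hom(F,H)=\sum_{\phi:V(F)\to[n]}\ \prod_{ab\in E(F)}H_{\phi(a)\phi(b)}.$$

Every polynomial $P(H)$ that is invariant under relabeling can be written as $\sum_Fc_F\hom(F,H)$. Indeed, the orbit sum of a monomial is a multiple of a sum over injective maps, and Möbius inversion removes the injectivity. Each $F$ that occurs is obtained from the multigraph of a monomial of $P$ by identifying vertices.

To detect $c_S$, choose disjoint *classes* of $\nu_w$ labels, one for each vertex $w$ of $S$. Set $H_{ab}=\omega_e$ when $a$ and $b$ lie in the two classes joined by an edge $e$, and set all other entries to zero. When $n\ge2|V(S)|\deg P$, the resulting values of $P$ determine a polynomial in $\nu$ and $\omega$. Define

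$$\langle P\rangle=\text{the coefficient of }\prod_{w\in V(S)}\nu_w\prod_{e\in E(S)}\omega_e .$$

For $\hom(F,\cdot)$ this coefficient counts the isomorphisms $F\to S$. Hence $\langle P\rangle=|\mathrm{Aut}(S)|\,c_S$.

We will evaluate $\langle P\rangle$ as a sum over histories of particles that move between classes. Suppose that a class of size $\nu$ holds $\lambda$ particles. There are $\lambda$ ways for one to depart, $\nu-\lambda$ ways to arrive at a free label, and $\lambda$ ways to arrive at an occupied label. Taking the coefficient of $\nu^1$ gives the following rule.

**Counting rule.** A class is entered while empty exactly once, with weight 1. Every later arrival has weight $-\lambda$ at a free label and $+\lambda$ at an occupied label. A departure has weight $\lambda$.

The *standard history* starts with one particle in each feeder and moves all of them to their variables. Then, for each constraint, it moves one particle from one of the two variables, through the constraint vertex, to the other. A variable with $i$ constraints receives $i+1$ particles and loses at most $i$, so it never empties. The standard history therefore has nonzero weight.

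### 1.4 Two lemmas

Both lemmas are proved in Supplementary Note 4.

**Lemma A.** *Let $\varphi(\varepsilon)=\sum_i\varphi_i\varepsilon^i$, where $|\varphi_i|\le L^{i+1}$ for all $i$. Suppose that $K\varphi_j$ is an integer for a given positive integer $K$. Then $\varphi_j$ can be computed exactly in time polynomial in $L,n,j,\log K$. The computation uses polynomially many bits of $\varphi(1/(qn))$ for polynomially bounded integers $q\ge2L$.*

**Lemma B.** *From $X$ one can construct in polynomial time integers $h>m$ and $n\ge6s|V(S)|$, and a list of pairs $(H_0,H_1)$ of triangle-free $h$-regular graphs on $n$ labels, with the following properties.*

*(i) If $F$ does not cover $S$, then $\hom(F,H_0)=\hom(F,H_1)$ for every pair.*

*(ii) Let $P=\sum_Fc_F\hom(F,\cdot)$, where every $F$ in the sum that covers $S$ has at most $s$ edges. Given the differences $P(H_0)-P(H_1)$, a polynomial-time procedure either returns $\#X$ or reports failure. It does not fail if $\langle P\rangle\ne0$.*

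## Supplementary Note 2: Proof of Theorem 2

### 2.1 From decisions to values

By Eqs. (1) and (3), deducting $\gamma$ from every $a_j$ lowers $N(\rho_1'-\rho_2')$ by $\gamma(k+1)(N-1)$. Binary search on $\gamma$ therefore gives any polynomial number of bits of $\sum_j\sigma_jg_j$. A threshold game gives $\sigma_{\vartheta-1}$ in this way.

The criterion $\rho_1'>0$ similarly gives every $D_j^{(1)}$. By Eq. (5) and $D_j^{(2)}=I_{k-j}^{(1)}$, it also gives every $\sigma_j$. It is thus enough to recover $\#X$ from the sums $\sum_j\binom jd\sigma_j$.

### 2.2 Expansion in the population size

Let $H$ be $h$-regular on $n$ labels. The graph $G_q$ has vertices

$$(\text{side},\text{block},\text{label})\in\{0,1\}\times[q]\times[n].$$

Two vertices on opposite sides are adjacent unless they lie in the same block and their labels are adjacent in $H$. Put $M=qn$, $\varepsilon=1/M$ and $J=d+2$, and take $q>J$. Then $G_q$ is connected, bipartite and $(M-h)$-regular.

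Call the lineages in one block a *cluster*. Blocks are interchangeable, so we record a state of at most $J$ lineages as a multiset of clusters. This state space does not depend on $q$. All operators below act on functions that vanish on one-lineage states, with the supremum norm.

The generator of the coalescing walks is

$$MQ_0+Q_1,\qquad Q_1=Q_2-B,$$

with the following parts.

- Under $Q_0$, each lineage jumps at rate 1 to a uniform label on the opposite side of an unoccupied block.
- $B$ sums over all moves of one lineage to the opposite side of its own block. A move from label $a$ to label $b$ has weight $H_{ab}$, and it is a merger if the target is occupied. We call these moves *hops*.
- $Q_2$ is the generator of unit-rate jumps to every opposite-side vertex of every occupied block, minus $n\cdot(\text{number of clusters})\,Q_0$, plus multiplication by $h|W|$.

None of these operators depends on $q$. For fixed $n$ and $h$, only $B$ depends on $H$. Also $\|Q_1\|\le4J^2n$.

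Let $\Pi$ average a function over the *scattered* states with the same number of lineages. In these states the lineages lie in distinct blocks, with independent uniform sides and labels.

Under $Q_0$, a lineage has not jumped by time $t$ with probability $e^{-t}$. It has made an odd number of jumps with probability $(1-e^{-2t})/2$, and a positive even number with probability $(1-e^{-t})^2/2$. Hence $\|e^{tQ_0}-\Pi\|\le2Je^{-t}$, and

$$R=\int_0^\infty(e^{tQ_0}-\Pi)\,dt$$

satisfies $\|R\|\le2J$ and $RQ_0=\Pi-I$.

From a scattered state with $i$ lineages, the average merger rate is $i(i-1)/2$. Define

$$T\psi(W)=\sum_{i=2}^{|W|}\frac{2\,\Pi\psi(i)}{i(i-1)} .$$

Then $\|T\|\le2$, $TQ_0=0$ and $TQ_1\Pi=-\Pi$.

The length $\ell$ solves $(MQ_0+Q_1)\ell=-|W|$ for $|W|\ge2$. Applying $R$ and $T$ to this equation gives, respectively,

$$\ell-\Pi\ell=\varepsilon RQ_1\ell,\qquad \Pi\ell=\ell_0+TQ_1(\ell-\Pi\ell),$$

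where $\ell_0(i)=\sum_{j=1}^{i-1}2/j$. Consequently

$$\ell=\sum_{i\ge0}\varepsilon^i\big[(I+TQ_1)RQ_1\big]^i\ell_0 .\tag{S1}$$

The operator in brackets has norm polynomial in $n$ and $d$. Since $H$ is regular, $\Pi B=h|W|\Pi$. Thus $TQ_1$ is the same matrix for all $h$-regular $H$, and we treat it as a constant. Each factor of $H$ in Eq. (S1) then comes with a factor of $\varepsilon$.

Now put

$$\varphi(\varepsilon)=\frac{d!}{M^{d+2}}\sum_j\binom jd\sigma_j .$$

In Eq. (6), order the set $U=\{u_1,\dots,u_d\}$ and use symmetry to put $z$ on side 0. The terms with $z\notin U\cup\{v\}$ contribute

$$\mathbb E\Big[\mathbf 1_{v,u_1,\dots,u_d\text{ distinct}}\prod_{ab\in\mathcal T}(1-\widehat H_{ab})\,\big(\ell(U\cup\{v,y\})-\ell(U\cup\{v\})\big)\Big].\tag{S2}$$

Here $z,y$ are uniform on side 0 and $v,u_1,\dots,u_d$ are uniform on side 1, all independently. The tree $\mathcal T$ has edges $zv$, $vy$ and $zu_1,\dots,zu_d$. The entry $\widehat H_{ab}$ is the $H$-entry of the two labels if the points share a block, and is zero otherwise. The remaining terms, in which $z=v$ or $z=u_i$, are $\varepsilon$ times expectations of the same kind with one point fewer.

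A given partition of the $d+3$ points into $j$ blocks has probability

$$(n\varepsilon)^{d+3-j}\prod_{i<j}(1-in\varepsilon).$$

At most $d+3-j$ edges of $\mathcal T$ lie within its blocks. So here too each factor of $H$ comes with a factor of $\varepsilon$. It follows that the coefficient

$$P_d(H)=[\varepsilon^s]\,\varphi$$

is an invariant polynomial of degree at most $s$.

We check that Lemma A applies. For complex $\varepsilon$, the absolute values of the partition weights sum to at most $\prod_{i\le J}(1+2in|\varepsilon|)$. Together with Eq. (S1), this shows that $\varphi$ is analytic and bounded by $L$ on $|\varepsilon|\le1/L$, for some $L$ polynomial in $n$ and $d$. Cauchy's estimate gives the required bound on its coefficients. The entries of $Q_1$ are integers, and those of $R$, $T$ and $\ell_0$ have denominators dividing $(2J)!(2n)^J$. We may therefore take $K=[(2J)!(2n)^{J+1}]^{2s+2}$. Thus $P_d(H)$ can be computed exactly from polynomially many decisions.

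### 2.3 The pattern has nonzero weight

**Lemma C.** *$\langle P_d\rangle\ne0$ for some $d\in\{m,\dots,2m\}$.*

*Proof.* Only terms of degree exactly $s$ in $H$ matter. They come from Eq. (S2) as follows. Choose some edges of $\mathcal T$, and put two points in the same block exactly when chosen edges connect them. Then apply $-(I+TQ_1)RB$ as many times as needed to reach $s$ factors of $H$, and evaluate $\ell_0$. Every such term carries the sign $(-1)^s$.

A history that contributes to $\langle P_d\rangle$ uses each edge of $S$ exactly once, either as a chosen tree edge or as a hop. Follow each cluster from the time its block becomes occupied until it empties, and regard $z$ as belonging to the cluster of its block.

*All edges are used by one cluster.* Labels in different clusters are summed independently. A cluster that uses an edge at $w$ contributes a factor $\nu_w$. If two clusters used edges, the connectedness of $S$ would force a factor $\nu_w^2$ for some $w$.

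*This cluster contains $z$, and $z$ lies in the apex class.* For each point other than $z$, its chosen tree edge from its parent and its later hops form a trail in $S$. These trails partition the edges of $S$. There are at least nine of them, because $S$ has at least 18 vertices of odd degree.

An initial cluster without $z$ has at most two points. The operator $TQ_1$ scatters all lineages and then makes at most one jump, so it creates clusters of at most two lineages. Neither $R$ nor $B$ enlarges a cluster. The cluster therefore contains $z$. If $z$ were in a class other than the apex, there would be at most seven chosen edges at $z$, and so at most eight trails. Hence $z$ lies in the apex class.

The label of $z$ supplies the one allowed factor $\nu_{\rm apex}$, so no other point enters the apex class. All $m$ apex edges are therefore chosen tree edges, and one lineage starts in each feeder.

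The cluster must survive until the last hop, so $T$ does not occur. Before each hop, $R$ retains a specified nonempty set of $i$ of the cluster's $j$ lineages with weight

$$\int_0^\infty e^{-it}(1-e^{-t})^{j-i}\,dt>0 .$$

This weight does not depend on the lineages outside the cluster, and those lineages never merge.

Write $(d)_j=d(d-1)\cdots(d-j+1)$. There are two cases.

1. *The edge $vy$ is not chosen.* The feeders are filled from $v,u_1,\dots,u_d$ in $(d+1)(d)_{m-1}$ ways. For a fixed filling, let $A_i$ be the total weight of histories with $i$ mergers, where $0\le i<m$.
2. *The edge $vy$ is chosen.* Then $v$ starts in a feeder and $y$ starts in the adjacent variable class. The other feeders are filled in $(d)_{m-1}$ ways. Let $C_i$ be the total weight of histories with $i$ mergers, summed over the feeder of $v$, where $0\le i\le m$.

In the second case the term $-\ell(U\cup\{v\})$ contributes nothing. In that term the label of $y$ is summed freely and a lineage must also enter its class, which produces a squared class size.

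The numbers $A_i$ and $C_i$ do not depend on $d$. The block and label probabilities of the cluster combine to a factor $1/n$ in both cases. For $d\ge m$ we obtain

$$\frac{(-1)^sn\langle P_d\rangle}{(d)_{m-1}}=(d+1)\sum_{i=0}^{m-1}A_i\big[\ell_0(d+2-i)-\ell_0(d+1-i)\big]+\sum_{i=0}^mC_i\,\ell_0(d+2-i).$$

The last hop enters a class that has been entered before, since $S$ has minimum degree 2. Its weights with and without a merger are opposite, so $\sum_iC_i=0$. Summation by parts turns the right-hand side into

$$2\sum_{i=0}^{m-1}\frac{(d+1)A_i+C_0+\dots+C_i}{d+1-i}.\tag{S3}$$

As a rational function of $d$, this has residue $2C_0$ at $d=-1$.

It remains to show that $C_0\ne0$. A history counted by $C_0$ has $s$ arrivals, including the initial placements. Exactly $|V(S)|-1$ of them are first arrivals in a class, and none is a merger. By the counting rule, every nonzero term has the sign $(-1)^{s-|V(S)|+1}$. One nonzero term is the standard history, with the initial placement of $y$ replacing the hop of $v$. Hence $C_0\ne0$.

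So Eq. (S3) is a nonzero rational function whose numerator has degree at most $m$. It cannot vanish at all of $m,\dots,2m$. ∎

### 2.4 Completion of the proof

For each $d\in\{m,\dots,2m\}$, compute $P_d$ on the graphs of Lemma B. Every multigraph in $P_d$ has at most $s$ edges, so part (ii) of that lemma applies. By Lemma C, at least one value of $d$ returns $\#X$. This proves (a).

For (b), use the games $a_j=\binom jd-\gamma$ and $b_j=0$. The number of queries and their lengths are $(ps)^{O(1)}$, with an absolute exponent. If $X$ has $E$ constraints, then $s$, $m$ and $d$ are all of order $E$. An algorithm as in (b) would thus decide satisfiability in time $f_1(E)\,p^{o(E/\log E)}$ for some function $f_1$, contrary to [20]. ∎

## Supplementary Note 3: Proof of Theorem 3 and its corollaries

### 3.1 The leading coefficient in the frequency

Let $\tau(W)$ be the expected time until the first merger among lineages started from $W$. For $\mu(i)=x^i$ and $|W|\ge2$, the function $\theta(W)$ is a polynomial in $x$ of degree $|W|$ with leading coefficient $-\tau(W)$. By Eqs. (2) and (6) and Newton's formula, $N\rho'(x)$ has degree at most $k+2$, and

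$$[x^{k+2}]\,N\rho'(x)=-\Delta^kg_0\;\Theta(G),\qquad \Theta(G)=\sum_z\sum_{v\in\Gamma(z)}\ \sum_{\substack{y\sim v\\y\notin\Gamma(z)}}\tau(\Gamma(z)\cup\{y\}).\tag{S4}$$

By Eq. (3), binary search on $\gamma$ gives any polynomial number of bits of $\rho'(x)$. Interpolation at $x=i/(k+4)$, for $1\le i\le k+3$, loses only polynomially many bits. So does division by $\Delta^kg_0$, which is a nonzero rational of polynomial length. It is therefore enough to recover $\#X$ from approximations to $\Theta(G)$, a quantity that no longer depends on the game.

### 3.2 Expansion in terms of holes

Let $H$ be triangle-free and $h$-regular on $n$ labels. Let $G$ be the complement of the disjoint union of $q>h$ copies of $H$, and again call the copies blocks. Then $G$ is connected, $N=qn$ and $k=N-h-1$. Put $\varepsilon=1/N$.

The vertices outside $\Gamma(z)$ are the $h$ neighbors of $z$ in its copy of $H$. Since $H$ is triangle-free, they form a clique in $G$, so each of them has $k-h+1$ neighbors in $\Gamma(z)$. The lineages in Eq. (S4) occupy all vertices except a set $Z$ of $h-1$ *holes*, which is contained in the $H$-neighborhood of $z$.

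The total jump rate is $k(k+2)$. A jump avoids a merger exactly when it enters a hole, which moves that hole along an edge of $G$. Thus

$$k(k+2)\,\tau=1+(NV_0+V_1-B)\tau ,$$

with the following operators on hole configurations, taken up to permutation of blocks.

- $V_0$ sums over the holes and moves the chosen one to a uniform label in a block without holes.
- $V_1$ sums over all moves of a hole to a non-hole vertex in a block that contains holes, and subtracts $n\cdot(\text{number of such blocks})\,V_0$.
- $B$ sums over hops of a hole along an edge of $H$ to a non-hole vertex.

None of them depends on $q$, and only $B$ depends on $H$. Solving for $\tau$ gives

$$\frac{k(k+2)\,\Theta(G)}{q(k-h+1)}=\sum_{z,Z}\ \sum_{i\ge0}\left[\frac{\varepsilon V_0+\varepsilon^2(V_1-B)}{(1-(h+1)\varepsilon)(1-(h-1)\varepsilon)}\right]^i1\,(Z).\tag{S5}$$

Here $z$ ranges over the labels and $Z$ over the $(h-1)$-subsets of its neighborhood in $H$.

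We have $\|V_0\|\le h$ and $\|V_1-B\|\le2h^2n$. The operator in brackets therefore has norm at most $1/2$ for $|\varepsilon|\le1/(16hn)$. The coefficient of $\varepsilon^j$ has denominator dividing $n^j$. Lemma A thus computes the coefficient of $\varepsilon^{2(s-m)}$ exactly. By enlarging $L$, we ensure that all queried degrees $k$ are large enough for the gain to have full degree.

This coefficient is $(-1)^{s-m}P(H)$ plus terms with fewer than $s-m$ factors of $B$, where

$$P(H)=\sum_{z,Z}B^{s-m}1\,(Z).$$

In the other terms, impose the condition on $Z$ by the factor $\prod_{a\in Z}H_{za}$. Each resulting multigraph has fewer than $s-m$ edges away from $z$. The edges at $z$ can hit at most $m$ edges of $S$. These multigraphs do not cover $S$, so by Lemma B(i) they cancel in every difference between $H_0$ and $H_1$. We therefore know the differences $P(H_0)-P(H_1)$.

### 3.3 The pattern has nonzero weight

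Consider a sequence of $s-m$ hops in which arrivals and departures alternate at every label. Let $Y_+$ be the set of visited labels whose first event is a departure, and let $Y_-$ be the set of the other visited labels. The sequence can be carried out from $Z$ exactly when $Y_+\subseteq Z$ and $Y_-\cap Z=\varnothing$.

A given set of $j$ neighbors of $z$ lies in $h-j$ of the sets $Z$. By inclusion–exclusion,

$$P(H)=\sum_z\sum_{\text{sequences}}\ \prod_{\text{hops }a\to b}H_{ab}\sum_{Y\subseteq Y_-}(-1)^{|Y|}\big(h-|Y_+|-|Y|\big)\prod_{a\in Y_+\cup Y}H_{za}.\tag{S6}$$

We use Eq. (S6), with $h$ fixed, as the polynomial $P$. Its degree is at most $3s$.

Suppose that a multigraph arising from Eq. (S6) covers $S$. There are only $s-m$ hops, so the factors $H_{za}$ must hit at least $m$ edges. Hence $z$ maps to the apex, and the hops map bijectively onto the edges away from the apex. Exactly $m$ hop endpoints then map to feeders, and none maps to the apex. So there are at most $m$ factors $H_{za}$, and the multigraph has at most $s$ edges. Lemma B(ii) therefore applies.

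We now compute $\langle P\rangle$. The label $z$ lies in the apex class, and $|Y_+|+|Y|=m$. Each feeder class is touched by one hop. It contributes $+1$ if that hop departs from it and $-1$ if the hop arrives. The variable and constraint classes have $H_{za}=0$. They therefore start without holes and obey the counting rule with no mergers.

Thus each of the $s-m$ arrivals has a negative weight, except for the first arrival in each variable or constraint class. All nonzero terms have the same sign. The standard history is one of them, and $h-m>0$. Hence $\langle P\rangle\ne0$, and Lemma B returns $\#X$. This proves Theorem 3. ∎

### 3.4 The corollaries

*Proof of Corollary 4.* The bounded case is Theorem 1. In the other case, generate a game whose gain has degree $d\ge k$. Pin co-players to strategy 2 until $d$ remain. The resulting game has full degree. Since $\Delta^dg_0=\Delta^{d-1}g_1-\Delta^{d-1}g_0$, one of the two ways to pin a further co-player preserves full degree. Repeating this gives a full-degree game with $k$ co-players in polynomial time, and Theorem 3 applies. ∎

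*Proof of Corollary 5.* Peer punishment is covered by Theorem 1. For pool punishment,

$$a_j=\frac{rc(j+1)}{k+1}-c-\alpha,\qquad b_j=\frac{rcj}{k+1}-\beta\,\mathbf 1_{j\ge1}.$$

Eqs. (2)–(4) give

$$N\rho'(x)=\beta\sum_{j\ge1}I_j(x)-\frac{Nx(1-x)}2\Big[\big((k+1)(c+\alpha)-rc\big)(N-1)+rck\Big].$$

The subtracted term is explicit, and it is positive for large $k$. Varying $\beta>0$ therefore compares $\sum_{j\ge1}I_j(x)$ with any positive rational. This gives polynomially many bits of $\rho'(x)$ at $\beta=1$, which is all that the proof of Theorem 3 uses. ∎

## Supplementary Note 4: Lemmas on computation

*Proof of Lemma A.* Take an integer $b>j$ and put $M_0=8b^2Ln$. Interpolate $\varphi$ by a polynomial of degree less than $b$ at the points $\varepsilon=1/(iM_0)$, for $1\le i\le b$.

In the variable $M_0\varepsilon$, the nodes lie in $(0,1]$ and are at least $b^{-2}$ apart. Every coefficient of every Lagrange basis polynomial is thus at most $(2b^2)^b$ in absolute value. At each node, the terms of $\varphi$ of order at least $b$ sum to at most $2L(8b^2)^{-b}$ in absolute value. The interpolant therefore gives $\varphi_j$ with error at most

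$$2Lb\,M_0^{\,j}\,4^{-b}.$$

This is below $1/(4K)$ for some $b$ polynomial in $j$, $\log(Ln)$ and $\log K$. The same bounds show that polynomially many bits of each value suffice. Rounding to the nearest multiple of $1/K$ gives $\varphi_j$. ∎

*Proof of Lemma B.*

*Construction.* Fix $\kappa\in\{1,\dots,m\}$. Give each vertex of $S$ a set of *states*. A variable has its $p$ values, a constraint has its allowed pairs, a feeder has one state, and the apex has $\kappa$ states. A value and an allowed pair are compatible if they agree. On all other edges of $S$, all states are compatible.

Also give each vertex $w$ a set of vectors $\chi$ over $\mathbb F_2$, indexed by the edges at $w$. At the apex, allow only the zero vector and the all-ones vector. Elsewhere, allow all vectors of even weight. Since $m$ is even, every allowed vector has even weight.

Fix an edge $e_0$ of $S$. For $\iota\in\{0,1\}$, form a graph on the triples $(w,\text{state},\chi)$. Join two triples when their first entries form an edge $e$ of $S$, their states are compatible, and

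$$\chi_e+\chi'_e=\iota\,\mathbf 1_{e=e_0}.\tag{S7}$$

This graph is bipartite. At every $w$, each coordinate equals 1 in exactly half of the allowed vectors. The degree of a triple therefore depends on neither $\chi$ nor $\iota$.

Carry out this construction for every $\kappa$, both for $X$ and for the instance $X^*$ that has the same constraint graph and allows all pairs. Pad all the graphs with isolated vertices to a common size $h\ge3s|V(S)|$.

To make each graph regular, take $2h$ copies indexed by $\mathbb Z_h\times\{0,1\}$. For each vertex $u$, join its copy $(i,0)$ to its copies $(i+j,1)$ for $0\le j<h-\deg u$. The result $H_\iota$ is $h$-regular on $n=2h^2$ vertices.

It is also triangle-free. A triangle cannot lie within one copy or use exactly one new edge. If it uses two new edges, its vertices are all copies of the same $u$, and those copies induce a bipartite graph.

*Proof of (i).* In a homomorphism $F\to H_\iota$, fix all data except the vectors, and call these data a *frame*. The frame maps the vertices of $F$ to $S$; components in the padding may be sent to any one vertex. The possible frames do not depend on $\iota$.

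Given a frame, the vectors must solve a linear system over $\mathbb F_2$. An edge within a copy imposes Eq. (S7), and an edge between copies imposes equality of the two vectors. The system is homogeneous for $\iota=0$. The frame therefore contributes equally to the two counts unless the system for $\iota=1$ is inconsistent.

Let $e$ and $e'$ be two edges at a vertex $w$ other than the apex. Flip these two coordinates at every vertex of $F$ that maps to $w$. This changes the right-hand sides of exactly the equations belonging to $e$ and $e'$. Since $S$ stays connected without its apex, such flips move the exceptional edge $e_0$ to any edge of $S$. If the frame misses an edge, move $e_0$ there, and the system is seen to be consistent. This proves (i).

*Proof of (ii).* Suppose that $F$ has at most $s$ edges and that a frame is inconsistent. Then the edges of $F$ map bijectively onto those of $S$.

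Suppose that two vertices of $F$ map to the same vertex $w$, other than the apex. One of them carries some edge $e$ at $w$ but not some other edge $e'$ at $w$. Move $e_0$ to $e$. Give this vertex the vector supported on $\{e,e'\}$, and give all other vertices the zero vector. This solves the system, a contradiction.

So $F$ is $S$ with its apex split into $i$ vertices, where $i=|V(F)|-|V(S)|+1$ lies between 1 and $m$. In particular, $F$ is connected and lies in one copy. For a fixed map to $S$ there are $2h\,\kappa^i\,\#X$ frames, all with the same linear system. Hence

$$\hom(F,H_0)-\hom(F,H_1)=\lambda_F\,\kappa^i\,\#X,$$

where $\lambda_F\ge0$ depends only on $F$, $S$ and $h$.

If $i=1$, then $F\cong S$. In that case, adding all the equations (S7) for $\iota=1$ gives $0=1$, because all vectors have even weight. Thus $\lambda_S>0$.

It follows that

$$P(H_0)-P(H_1)=C(\kappa)\,\#X,$$

where $C$ is a polynomial of degree at most $m$, with $C(0)=0$ and linear coefficient $c_S\lambda_S$. The same polynomial applies to $X^*$, whose number of solutions is known and positive. We can therefore compute $C(1),\dots,C(m)$.

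If one of these values is nonzero, division gives $\#X$. Otherwise the procedure reports failure. In that event $C$ has $m+1$ roots and vanishes identically, so $c_S=0$ and $\langle P\rangle=0$. ∎
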